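\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\Av}[1]{\left\langle #1\right\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}

\title{Oscillations in the mean spectral density of the\\ uni-modular ensemble and of other Wigner ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
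\maketitle

\begin{abstract}
We obtain a complete large-$N$ expansion of the mean spectral density of Wigner matrices in the bulk, resolved on the scale of the level spacing. The matrices are real symmetric or Hermitian, and the elements have fixed laws with all moments finite. In the Hermitian case the off-diagonal law is invariant under complex conjugation and has vanishing complex second moment. The expansion contains a term that oscillates once per level. We show that this term is not universal, and we give its leading amplitude and phase explicitly. The expansion holds against smooth test functions of width $1/N$ for all these ensembles, including discrete ones. It holds pointwise under a regularity condition that is satisfied by the uni-modular ensemble (UME). At the centre of the spectrum the oscillation of the UME is asymptotically $e^2$ times that of the GUE. This corrects a conclusion previously drawn from a supersymmetric calculation.
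\end{abstract}

\section{Introduction}

This work concerns the mean spectral density of large random matrices with independent elements. The motivating example is the uni-modular ensemble (UME) of Hermitian $N\times N$ matrices
\begin{equation}\label{ume}
M_{ij}=(1-\delta_{ij})e^{\ii\phi_{ij}},\qquad \phi_{ji}=-\phi_{ij},
\end{equation}
whose phases above the diagonal are independent and uniform. Joyner, Smilansky and Weidenm\"uller \cite{JSW} asked how its mean density departs from the semi-circle law at order $1/N$. Their numerical data show a pronounced oscillation, with one maximum for each eigenvalue. Their enumeration of non-backtracking walks gave the smooth correction but did not reach the oscillation. A supersymmetric saddle-point calculation led them to conclude that, to leading order, the oscillation is that of the Gaussian unitary ensemble (GUE).

We determine the oscillation rigorously and find that it differs from that of the GUE in both amplitude and phase. The method applies to the following class.

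\begin{dfn}\label{wigner}
A Wigner ensemble consists of real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrices $H=M/\sqrt N$ whose elements $M_{ij}$, $i\le j$, are independent. They are distributed as $\zeta$ for $i<j$ and as $\zeta_0$ for $i=j$. Both laws are centred, independent of $N$ and have all moments finite, and $\Av{|\zeta|^2}=1$. For $\beta=2$ we also require that $\Av{\zeta^2}=0$ and that $\bar\zeta$ has the same law as $\zeta$. We put
\[
\nu=\Av{\zeta_0^2}-\frac2\beta,\qquad \kappa=\Av{|\zeta|^4}-1-\frac2\beta .
\]
\end{dfn}

Angular brackets denote ensemble averages. The GUE and the Gaussian orthogonal ensemble (GOE) have $\nu=\kappa=0$, and the UME has $\nu=\kappa=-1$.

The rest of this Section recalls earlier work and states the results. In Section~\ref{graph} we represent averaged derivatives of a rapidly oscillating trace by graphs and evaluate them to all orders. In Section~\ref{interp} we use this to transport the Fourier transform of the density from the Gaussian ensemble to the given one. In Section~\ref{ibp} we control scales below the level spacing by integration by parts, which gives the pointwise statement.

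\subsection{The mean spectral density in random-matrix theory}

Let $\rho_N=\Av{N^{-1}\sum_i\delta_{\lambda_i}}$ be the mean spectral measure of $H$. We write $\rho_N(x)$ for its density when there is one. Throughout,
\[
x=2\cos\theta,\qquad 0<\theta<\pi,\qquad S(x)=2\theta-\sin2\theta .
\]
The semi-circle density is $\pi^{-1}\sin\theta$, and $S/2\pi$ is its mass to the right of $x$. Thus $S'(x)=-2\sin\theta$, and $e^{\ii NS}$ makes one turn per level.

For the Gaussian ensembles the leading oscillating term of $\rho_N(x)$ is $N^{-2/\beta}\Re[s^{\rm G}e^{\ii NS}]$, where
\begin{equation}\label{sG}
s^{\rm G}=-\frac1{4\pi\sin^2\theta}\quad(\beta=2),\qquad
s^{\rm G}=-\frac{e^{\ii(\pi/2-\theta)}}{16\pi\sin^5\theta}\quad(\beta=1).
\end{equation}
These expansions have been studied by supersymmetry \cite{KB,Sha} and by orthogonal polynomials \cite{GFF,FFG}, and there are analogues for $\beta$-ensembles \cite{DF}. All these derivations rest on exact formulae.

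For Wigner ensembles the non-oscillating term of order $1/N$ can be seen with macroscopic test functions and is well known \cite{KKP,EM}. Corrections to mesoscopic correlations were computed by He and Knowles \cite{HK}. On the scale of the spacing, the leading term follows from fixed-energy universality \cite{BEYY,LSY}, with an error that is too large to reveal the oscillation. Maltsev and Schlein \cite{MS} proved pointwise convergence to the semi-circle law for Hermitian matrices with regular elements. Edelman, Guionnet and P\'ech\'e \cite{EGP} studied how the fourth moment enters at order $1/N$ for Hermitian matrices with a Gaussian component. To our knowledge, the dependence of the oscillating term on the law of the elements has not been determined before.

\subsection{The mean spectral density of Wigner ensembles}

\begin{theorem}\label{main}
For every ensemble of Definition~\ref{wigner} there are smooth functions $r_j:(-2,2)\to\R$ and $s_j:(-2,2)\to\C$ with the following property. Put
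\begin{equation}\label{series}
\rho_N^{[n]}(x)=\sum_{j=0}^{n-1}N^{-j/2}\Big(r_j(x)+\Re\big[s_j(x)e^{\ii NS(x)}\big]\Big).
\end{equation}
Then for every $n$ and every $g\in C_c^\infty(\R)$, uniformly for $x$ in compact subsets of $(-2,2)$,
\begin{equation}\label{smoothed}
\Big\langle\sum_i g\big(N(\lambda_i-x)\big)\Big\rangle
=\int g(u)\,\rho_N^{[n]}\Big(x+\frac uN\Big)\,du+\O(N^{-n/2}).
\end{equation}
The first smooth coefficients are
\begin{equation}\label{rs}
r_0=\frac{\sin\theta}{\pi},\qquad r_1=0,\qquad
r_2=\frac{\nu\cos2\theta+\kappa\cos4\theta+\frac12-\frac1\beta}{2\pi\sin\theta}.
\end{equation}
The oscillating coefficients vanish for $j<4/\beta$, and
\begin{equation}\label{amp}
s_{4/\beta}=s^{\rm G}\exp\Big\{\nu\big(e^{2\ii\theta}-1\big)+\frac\kappa2\big(e^{4\ii\theta}-1\big)\Big\}.
\end{equation}
If $\zeta$ and $\zeta_0$ are symmetric about zero, only even $j$ occur.
\end{theorem}

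For discrete elements $\rho_N$ is atomic, so some smoothing is needed. The next theorem removes it in two situations. In the first, the law of $\zeta$ may be singular and the diagonal may vanish.

\begin{theorem}\label{pointwise}
Suppose in addition that one of the following holds.
\begin{itemize}
\item[(A)] $\beta=2$, the law of $\zeta$ is invariant under rotations of $\C$, and $\Av{|\zeta|^{-c}}<\infty$ for some $c>0$.
\item[(B)] The law of $\zeta$, restricted to some non-empty open subset of $\R^\beta$, has a positive $C^\infty$ density, and $\zeta_0$ has a Lipschitz density.
\end{itemize}
Then for large $N$ the measure $\rho_N$ has a continuous density on $(-2,2)$. For every $n$, uniformly on compact subsets of $(-2,2)$,
\[
\rho_N(x)=\rho_N^{[n]}(x)+\O(N^{-n/2}).
\]
\end{theorem}

\subsection{The mean spectral density of the UME}

The UME satisfies (A) and its elements are symmetric. The two theorems therefore give the following.

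\begin{corollary}\label{umecor}
For $H=M/\sqrt N$ with $M$ as in \eqref{ume}, uniformly on compact subsets of $(-2,2)$,
\begin{align*}
\rho_N(x)={}&\frac{\sin\theta}{\pi}-\frac{\cos2\theta+\cos4\theta}{2\pi N\sin\theta}\\
&-\frac{e^{2\sin^2\theta+\sin^22\theta}}{4\pi N\sin^2\theta}
\cos\Big(N(2\theta-\sin2\theta)-\sin2\theta-\tfrac12\sin4\theta\Big)+\O(N^{-2}).
\end{align*}
\end{corollary}

The first line agrees with the expansion of the smooth density found in \cite{JSW}. The amplitude in the second line exceeds that of the GUE by the factor $e^2$ at $x=0$ and by $e^{9/4}$ at $x=\pm1$. The supersymmetric calculation of \cite{JSW} omits terms of relative order $1/N$ from an exponent of order $N$, and such terms can change an amplitude by a finite factor. By \eqref{amp}, merely deleting the diagonal of the GUE multiplies the amplitude by $e^{2\sin^2\theta}$.

In general the exponential in \eqref{amp} has modulus $\exp\{-2\nu\sin^2\theta-\kappa\sin^22\theta\}$. Both $\nu$ and $\kappa$ are at least $-2/\beta$. Hence no Hermitian ensemble of Definition~\ref{wigner} has a larger leading amplitude than the UME, at any energy in the bulk. For $\beta=1$ the same role is played by matrices of random signs with zero diagonal, whose oscillation at $x=0$ is $e^4$ times that of the GOE.

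\section{Graph-theoretical approach}\label{graph}

\subsection{Background and definitions}

We write $h=N^{-1/2}$, $\tr=N^{-1}\Tr$ and $G(z)=(H-z)^{-1}$. The Chebyshev polynomials $U_\ell(2\cos\theta)=\sin((\ell+1)\theta)/\sin\theta$ are orthonormal for the semi-circle law. For a deterministic $y$, the notation $X\prec y$ means that $\Av{|X|^p}\le C_{p,\epsilon}N^\epsilon y^p$ for all $p,\epsilon>0$.

As in \cite{KY}, we interpolate between the laws of the elements. For $0\le t\le1$, each element is drawn independently from the given law with probability $t$, and from the GOE or GUE law otherwise. This is a Wigner ensemble with parameters $t\nu$ and $t\kappa$. Its cumulants are real polynomials in $t$, and it is invariant under permutations of the indices. All statements of this Section hold for this ensemble, uniformly in $t$.

We use two standard facts \cite{EKYY,BK}. First, a Hermitian matrix with independent centred elements and uniformly bounded moments has norm $\prec\sqrt N$. Second, by the local semi-circle law, for any $\epsilon,D>0$ and large $N$,
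\[
\max_{ij}|G_{ij}(x+\ii N^{-1+\epsilon})|\le2\quad\text{for all }|x|\le2
\]
with probability at least $1-N^{-D}$. Since $|(G^2)_{ij}|\le\max_l\Im G_{ll}/\eta$ at $z=x+\ii\eta$, the function $\eta\max_{ij}|G_{ij}(x+\ii\eta)|$ is non-decreasing in $\eta>0$. Therefore
\begin{equation}\label{Lambda}
\Lambda:=1+\sup_{|x|\le2}\max_{ij}|G_{ij}(x+\ii/N)|\prec1,
\qquad |G_{ij}(x+\ii\eta)|\le\frac{\Lambda}{N|\eta|}
\end{equation}
for $|x|\le2$ and $0<|\eta|\le1/N$.

Fix a compact interval $J\subset(-2,2)$, and let $q$ be one of the polynomials
\[
q_3=x^3-3x,\qquad q_4=x^4-4x^2+2 .
\]
We denote its degree by $k$, so that $q'=kU_{k-1}$. For a smooth complex function $a$ supported in $J$ and for real $\xi,\mu$, our observable is
\begin{equation}\label{Fa}
F_a(H)=e^{\ii\mu\Tr q(H)}\,\tr\big[e^{\ii N\xi H}a(H)\big].
\end{equation}
It is invariant under conjugation, and $|F_a|\le\|a\|_\infty$. The parameter $\mu$ will be needed in Section~\ref{freq}. We put $L=1+|\xi|+|\mu|$.

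Derivatives are normalised by $dF=\sum_{i,j}D_{ij}F\,dH_{ij}$. Thus $D_{ij}$ is the Wirtinger derivative $\partial/\partial H_{ij}$ for $\beta=2$, while $D_{ij}=D_{ji}=\frac12(1+\delta_{ij})\partial/\partial H_{ij}$ for $\beta=1$. A product $D_\alpha=D_{i_1j_1}\cdots D_{i_pj_p}$ is represented by the graph $\alpha$ with edges $(i_1,j_1),\dots,(i_p,j_p)$, which are directed if $\beta=2$. Loops and multiple edges are allowed. The average $\Av{D_\alpha F_a}$ depends only on the isomorphism class of $\alpha$.

\begin{lemma}\label{tame}
For every $\alpha$ there is an $m$ such that $D_\alpha F_a\prec L^m\|a\|_{C^m}$. The same bound holds for the supremum over all changes of one element of $H$ (and its conjugate) by at most $N^{-1/4}$.
\end{lemma}

\begin{proof}
Let $f(x)=e^{\ii N\xi x}a(x)$ and let $\alpha$ have $p\ge1$ edges. Take a cut-off $\chi_0$ supported in $[-1,1]$ and equal to one near zero, and put
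\[
\tilde f(x+\ii\eta)=\chi_0(N\eta)\sum_{l\le p+1}f^{(l)}(x)\frac{(\ii\eta)^l}{l!}.
\]
Then $|\bar\partial\tilde f|\le CN|N\eta|^{p+1}L^{p+2}\|a\|_{C^{p+2}}$, on a set of area $\O(1/N)$. The derivative $D_\alpha\tr G$ is a sum of products of $N^{-1}$, one element of $G^2$ and $p-1$ elements of $G$. By \eqref{Lambda} it is at most $C\Lambda^p|N\eta|^{-p-1}$. The Helffer--Sj\"ostrand formula $\tr f(H)=\pi^{-1}\int\bar\partial\tilde f\,\tr G$ gives
\[
|D_\alpha\tr f(H)|\le C\Lambda^pL^{p+2}\|a\|_{C^{p+2}}.
\]
All derivatives of $\Tr q(H)$ of positive order are bounded by $C(1+\|H\|)^3\prec1$, and the first claim follows from the Leibniz rule.

When $\Lambda\le N^{1/8}$, the resolvent identity shows that the stated change of one element at most doubles $\Lambda$. On the complementary event we use the deterministic bound $\Lambda\le N+1$.
\end{proof}

The size of the error terms alone will not be enough for us. We need to know that they are again averages of the same kind, at the same frequency $\xi$.

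\begin{dfn}
A quantity $Q$, linear in $a$, belongs to $\V$ if it has an expansion $Q\sim\sum_{j\ge0}h^jQ_j$ of the following kind. Each $Q_j$ is a finite sum of terms $\Av{D_\alpha F_{Pa}}$. Here $P$ is a differential operator in $x$ whose coefficients are polynomials in $x,\xi,\mu,t$, and neither $\alpha$ nor $P$ depends on $N$. For every $n$ there are $C$ and $m$ such that
\begin{equation}\label{asym}
\Big|Q-\sum_{j\le n}h^jQ_j\Big|\le Ch^nL^m\|a\|_{C^m}.
\end{equation}
We write $Q\equiv Q'$ if $Q-Q'\in h\V$.
\end{dfn}

Such expansions come from the cumulant formula \cite{KKP}
\begin{equation}\label{cum}
\Av{H_{ij}\,g}=\sum_{1\le|\alpha|\le n}c_\alpha h^{|\alpha|+1}\Av{D_\alpha g}+\text{remainder}.
\end{equation}
Here $D_\alpha$ runs over derivatives with respect to the element $H_{ij}$ and its conjugate, and $c_\alpha$ is a multiple of a cumulant of order $|\alpha|+1$. The first term is
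\begin{equation}\label{second}
\Big(\frac2\beta+t\nu\delta_{ij}\Big)h^2\Av{D_{ji}\,g}.
\end{equation}
Formula \eqref{cum} is exact for polynomials of degree at most $n$ in that element. In our applications $g$ is a monomial in $H$ times a derivative of $F_a$. Taylor's theorem, Lemma~\ref{tame} and $H_{ij}\prec h$ then bound the remainder by $Ch^{n+1}L^m\|a\|_{C^m}$. Since $n$ is arbitrary, remainders never affect an expansion in the sense of \eqref{asym}.

Now consider a sum $\sum\Av{H_{e_1}\cdots H_{e_l}D_\alpha F_a}$ in which some indices are \emph{pinned} at fixed values and the others run from $1$ to $N$. We split it according to which indices coincide. Each case defines a graph whose edges are the distinct unordered pairs among $e_1,\dots,e_l$. If this graph has $e$ edges, $v$ unpinned vertices and $c$ components without a pinned vertex, then $v\le e+c$.

Repeated use of \eqref{cum} distributes the factors $H$ into \emph{blocks}. A block $B$ consists of factors $H$ and new derivatives, all on one edge. If it has $|B|\ge2$ members in all, it carries $h^{|B|}$ times a cumulant of that order. The number of labellings is $h^{-2v}$ times a polynomial in $h^2$ with constant term one, and all labellings contribute equally. Every term therefore lies in $h^w\V$, where
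\begin{equation}\label{count}
w=\sum_B|B|-2v\ \ge\ 2e-2v\ \ge\ -2c .
\end{equation}

\subsection{Reduction to cycles}

A \emph{pairing} $\pi$ of a graph $\alpha$ divides the edge-ends at each vertex into pairs. For $\beta=2$, each pair must consist of an incoming and an outgoing end. Giving each pair a vertex of its own produces a union $\alpha_\pi$ of disjoint cycles. A loop is a cycle of length one, and a double edge (with opposite directions if $\beta=2$) is a cycle of length two.

\begin{lemma}\label{ward}
For every $\alpha$,
\begin{equation}\label{wardeq}
\Av{D_\alpha F_a}-\sum_\pi\Av{D_{\alpha_\pi}F_a}\in h^2\V .
\end{equation}
In particular, $\Av{D_\alpha F_a}\in h^2\V$ if $\alpha$ has no pairing, which is the case if it has a vertex of odd degree.
\end{lemma}

\begin{proof}
Let $\alpha$ have $p$ edges and fix $m>2p$. Consider the tensor $T_\alpha=\Av{D_\alpha F_a}$ with all $2p$ indices in $\{1,\dots,m\}$. By the first fundamental theorem of invariant theory \cite{Weyl}, the tensors invariant under $U(m)$ (for $\beta=2$) or $SO(m)$ (for $\beta=1$) are spanned by products of Kronecker symbols. The linear functional $T\mapsto T_\alpha-\sum_\pi T_{\alpha_\pi}$ vanishes on each such product. It is therefore a fixed linear combination of components of the tensors obtained by applying generators of the group to $T$.

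On functions of $H$, conjugation is generated by the vector fields
\[
\mathcal L_{ij}=\sum_{l=1}^N\big(H_{jl}D_{il}-H_{li}D_{lj}\big).
\]
As $F_a$ is invariant, its tensor of derivatives is equivariant. Hence the left-hand side of \eqref{wardeq} is a fixed linear combination of averages $\Av{\mathcal L_{ij}D_{\alpha'}F_a}$ with all indices at most $m$.

Apply \eqref{cum} to these averages. The terms \eqref{second} proportional to $2/\beta$ cancel, since $D_{lj}D_{il}-D_{il}D_{lj}=0$. The terms proportional to $\nu$, the remaining terms with $l\le m$, and all terms with a cumulant of order at least four lie in $h^2\V$. What is left is $(N-m)h^3$ times a combination of averages $\Av{D_{\alpha''}F_a}$, in which the new vertex $l$ has degree three.

This proves \eqref{wardeq} with $h\V$ in place of $h^2\V$. That weaker statement shows that $\Av{D_{\alpha''}F_a}\in h\V$, because $\alpha''$ has no pairing. Inserting this gives \eqref{wardeq}.
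\end{proof}

\subsection{The value of a cycle}

Define
\begin{equation}\label{gamma}
\gamma_\ell(x)=\ii\xi\,U_{\ell-1}(x)+\ii\mu k\,\delta_{k\ell}.
\end{equation}

\begin{lemma}\label{cycle}
If $C_\ell$ is a cycle of length $\ell$ that has no vertex in common with $\alpha$, then
\[
\Av{D_\alpha D_{C_\ell}F_a}\equiv(\beta/2)^{\ell-1}\Av{D_\alpha F_{\gamma_\ell a}} .
\]
\end{lemma}

\begin{proof}
For a polynomial $u$ let $\mathcal D_u=N^{-1}\sum_{ij}u(H)_{ij}D_{ij}$. This vector field moves each eigenvalue $\lambda$ with velocity $u(\lambda)/N$, so
\begin{equation}\label{flow}
\mathcal D_uF_a=F_{\ii\xi ua+h^2ua'}+\ii\mu\,\tr[(uq')(H)]\,F_a .
\end{equation}
We apply $D_\alpha$ to both sides and average, with the vertices of $\alpha$ pinned.

On the left, take $u=x^n$. The element $(H^n)_{ij}$ is a sum over walks of length $n$ from $i$ to $j$. If a derivative in $D_\alpha$ acts on a factor $H$, or if the walk meets a pinned vertex, then $c=0$ in \eqref{count}. Because of the prefactor $N^{-1}$, such terms lie in $h^2\V$.

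Otherwise $c=1$. A term survives modulo $h\V$ only if the graph of the walk is a tree and each edge carries a single block of size two. The edges of the path from $i$ to $j$ are then traversed once, and all other edges once in each direction. Such a walk is determined, up to labelling, by its successive distances from $i$. The number of these walks ending at distance $l$ is thus the number $b_{nl}$ of non-negative paths from $0$ to $l$ with $n$ steps $\pm1$.

By \eqref{second}, each edge traversed once turns into $2/\beta$ times a derivative. Together with $D_{ij}$ these derivatives form a cycle of length $l+1$. Hence
\[
\Av{D_\alpha\mathcal D_{x^n}F_a}\equiv\sum_lb_{nl}\,(2/\beta)^l\Av{D_\alpha D_{C_{l+1}}F_a}.
\]
The recurrence $xU_l=U_{l+1}+U_{l-1}$ gives $x^n=\sum_lb_{nl}U_l$. Therefore
\[
\Av{D_\alpha\mathcal D_{U_{\ell-1}}F_a}\equiv(2/\beta)^{\ell-1}\Av{D_\alpha D_{C_\ell}F_a}.
\]

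On the right of \eqref{flow}, the same count for closed walks gives $\Av{D_\alpha(\tr H^n\cdot F_a)}\equiv b_{n0}\Av{D_\alpha F_a}$. The numbers $b_{n0}$ are the moments of the semi-circle law. So for $u=U_{\ell-1}$ the trace in \eqref{flow} may be replaced by $k\delta_{k\ell}$, and the lemma follows.
\end{proof}

\begin{proposition}\label{closure}
For every $\alpha$,
\begin{equation}\label{rule}
\Av{D_\alpha F_a}\equiv\Av{F_{w_\alpha a}},\qquad
w_\alpha=\sum_\pi\ \prod_{\text{cycles }C\text{ of }\alpha_\pi}(\beta/2)^{|C|-1}\gamma_{|C|}.
\end{equation}
Every $Q\in\V$ has an expansion $Q\sim\sum_jh^j\Av{F_{P_ja}}$ that contains no matrix derivatives.
\end{proposition}

\begin{proof}
For \eqref{rule}, apply Lemma~\ref{ward} and remove the cycles one at a time by Lemma~\ref{cycle}. It follows that each $Q\in\V$ can be written as $\Av{F_{P_0a}}+hQ'$ with $Q'\in\V$. Repeat this with $Q'$, and use Lemma~\ref{tame} to bound what remains after $n+1$ steps.
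\end{proof}

\subsection{Two evolution equations}

\begin{proposition}\label{evolution}
There is a real number $b$, depending only on $q$ and on the laws of the elements, such that
\begin{align}
\partial_t\Av{F_a}&\equiv\Av{F_{\Gamma a}},&
\Gamma&=\frac\nu2\big(\gamma_1^2+\gamma_2\big)+\frac\kappa4\big(\gamma_2^2+\gamma_4\big),\label{dt}\\
\partial_\mu\Av{F_a}&\equiv\Av{F_{\Delta a}},&
\Delta&=\ii b-\frac2\beta\big(\xi U_{k-1}+k\mu\big).\label{dmu}
\end{align}
\end{proposition}

\begin{proof}
Let $K_t$ be the formal cumulant generating series of one element. A polynomial $g$ in that element has average $e^{K_t(\partial)}g(0)$, so $\partial_t\Av g=\langle\dot K_t(\partial)g\rangle$. For $g=F_a$ this holds with a Taylor remainder, as in \eqref{cum}. We sum over the $N$ diagonal and the $N(N-1)/2$ off-diagonal elements.

The off-diagonal third cumulants give $h^{-1}$ times graphs with a vertex of degree three, which lie in $h\V$ by Lemma~\ref{ward}. Off-diagonal cumulants of order at least five and diagonal ones of order at least three also give terms in $h\V$. For $\beta=2$, the only graph of four derivatives on one off-diagonal element that has a pairing is $D_{12}^2D_{21}^2$. Thus
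\begin{equation}\label{gen}
\partial_t\Av{F_a}\equiv\frac\nu2\Av{D_{11}^2F_a}+
\begin{cases}\frac\kappa8\Av{D_{12}^2D_{21}^2F_a},&\beta=2,\\[2pt]
\frac\kappa3\Av{D_{12}^4F_a},&\beta=1.\end{cases}
\end{equation}
By \eqref{rule}, the weight of $D_{11}^2$ is $\gamma_1^2+\gamma_2$ for both values of $\beta$. The weight of $D_{12}^2D_{21}^2$ for $\beta=2$ is $2\gamma_2^2+2\gamma_4$. The weight of $D_{12}^4$ for $\beta=1$ is $3(\gamma_2/2)^2+6(\gamma_4/8)$. This proves \eqref{dt}.

Next, $\partial_\mu\Av{F_a}=\ii\Av{\Tr q(H)\,F_a}$. We expand the trace in closed walks, so that $c=1$ in \eqref{count}, and list the terms with $w\le0$. On a tree, every edge is traversed an even number of times.
\begin{itemize}
\item The terms with $w=-2$ contain no derivatives. Their sum is $N\Av{F_a}$ times the semi-circle average of $q$, which vanishes, plus a constant multiple of $\Av{F_a}$ modulo $h^2\V$.
\item The terms with $w=-1$ are trees with a single derivative. They lie in $h\V$ by Lemma~\ref{ward}.
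\item Trees with $w=0$ carry no derivative, or one derivative on each of two edges, or two derivatives on one edge. Among those with derivatives, only the cycle $C_2$ has a pairing. It arises from a choice of a tree walk and one of its doubled edges. There are four choices for $\Tr H^4$ and one for $\Tr H^2$, so these terms cancel in $q_4$.
\item The other graphs with $w=0$ have exactly one cycle, and one block of size two on each edge. Either there is no derivative, or the cycle is traversed once and turns into a cycle of derivatives. A loop arises in three ways for $\Tr H^3$ and in one way for $\Tr H$, so these terms cancel in $q_3$. There remains $(2/\beta)^k\Av{D_{C_k}F_a}$.
\end{itemize}
The terms without derivatives add up to $b\Av{F_a}$ with $b$ real. By Lemma~\ref{cycle}, $(2/\beta)^k\Av{D_{C_k}F_a}\equiv(2/\beta)\Av{F_{\gamma_ka}}$. This proves \eqref{dmu}.
\end{proof}

If $\zeta$ and $\zeta_0$ are symmetric, all cumulants of odd order vanish. Every expansion in this Section then contains only even powers of $h$.

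\section{Interpolation approach}\label{interp}

\subsection{GUE and GOE}

We need the expansion of the Gaussian density $\rho_N^{\rm G}$ to all orders. It is classical \cite{GFF,FFG}, but we recall the derivation because it matters that no other frequency occurs.

\begin{lemma}\label{gauss}
There are smooth functions $r_j^{\rm G}$ and $s_j^{\rm G}$ such that, uniformly on compact subsets of $(-2,2)$,
\[
\rho^{\rm G}_N\sim\sum_{j\ge0}N^{-j}r^{\rm G}_j+\Re\Big[e^{\ii NS}\sum_{j\ge2/\beta}N^{-j}s^{\rm G}_j\Big].
\]
Here $r_0^{\rm G}=\pi^{-1}\sin\theta$, $r_1^{\rm G}=(\frac12-\frac1\beta)/(2\pi\sin\theta)$, and $s^{\rm G}_{2/\beta}=s^{\rm G}$ is given by \eqref{sG}.
\end{lemma}

\begin{proof}
Let $\psi_n(y)$ be the orthonormal Hermite functions, with $y=x\sqrt{N/2}$, and put
\[
K=\sum_{n<N}\psi_n^2=N\psi_{N-1}^2-\sqrt{N(N-1)}\,\psi_N\psi_{N-2}.
\]
Then $\sqrt{2N}\rho_N^{\rm G}$ equals $K$ for the GUE and $K+\psi_{N-1}\Psi_N$ for the GOE \cite{Mehta}, where
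\[
\Psi_N(y)=\sqrt{\frac N8}\int\operatorname{sgn}(y-u)\psi_N(u)\,du+\frac{1_{N\text{ odd}}}{\int\psi_{N-1}}
\]
and the last term is absent for even $N$. For fixed $l$, the Plancherel--Rotach expansion \cite{PR} has the form $\psi_{N+l}\sim N^{-1/4}\Re[e^{\ii NS/2}\sum_jN^{-j}c_{lj}(x)]$ with smooth $c_{lj}$. Its first term is
\begin{equation}\label{PR}
\Big(\frac{2}{\pi\sqrt{2N}\sin\theta}\Big)^{1/2}\cos\Big(\frac{NS}2+\big(l+\tfrac12\big)\theta-\frac\pi4\Big).
\end{equation}

Integration by parts gives an expansion of the same form for $\Psi_N$, plus a constant. Now $\int\psi_0\Psi_N=0$. For even $N$ this holds by parity. For odd $N$ it follows from $\Psi_1=-\psi_0+1/\int\psi_0$ and $\Psi_{N+2}=\sqrt{(N+1)/N}\,\Psi_N-\psi_{N+1}$. Integration against $\psi_0$ removes the oscillating terms to all orders, so the constant is smaller than every power of $1/N$. Multiplying out gives an expansion with the frequencies stated.

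The values of $r_0^{\rm G}$ and $r_1^{\rm G}$ are well known \cite{KKP,FFG}. The first oscillating coefficients follow by inserting \eqref{PR} into
\begin{gather*}
K'=-\sqrt{2N}\,\psi_N\psi_{N-1},\\
(K+\psi_{N-1}\Psi_N)''=\psi_{N-1}''\Psi_N-\psi_{N-1}\Psi_N''=-\frac{\psi_{N-1}^2}{\sin^2\theta}+\O(N^{-3/2}),
\end{gather*}
where primes denote $d/dy$, and comparing the expansions of the two sides.
\end{proof}

\subsection{The Fourier transform of the density}\label{freq}

Fix $a$. For the given ensemble, that is for $t=1$, put
\[
\hat\rho_a(\xi)=\int e^{\ii N\xi x}a(x)\,\rho_N(dx).
\]
This is $\Av{F_a}$ at $\mu=0$. At $\mu=0$ the function in \eqref{dt} is
\begin{equation}\label{Gamma}
\Gamma(x,\xi)=-\xi^2\Big(\frac\nu2+\frac\kappa4x^2\Big)+\ii\xi\Big(\frac\nu2x+\frac\kappa4(x^3-2x)\Big).
\end{equation}

\begin{proposition}\label{transfer}
There are constants $c_0,C_0>0$, and differential operators $Q_j$ with coefficients polynomial in $x$ and $\xi$ and with $Q_0=1$, such that for every $n$ and some $m=m(n)$,
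\begin{gather}
\hat\rho_a(\xi)=\int e^{\ii N\xi y+\Gamma(y,\xi)}\sum_{j\le n}h^j(Q_ja)(y,\xi)\,\rho_N^{\rm G}(y)\,dy+\O\big(h^n(1+|\xi|)^me^{C_0\xi^2}\big),\label{low}\\
|\hat\rho_a(\xi)|\le C_n(1+|\xi|)^m\big(e^{-c_0\xi^2}+h^n\big).\label{mid}
\end{gather}
\end{proposition}

\begin{proof}
Let $\tau$ stand for $t$ or $\mu$. Propositions~\ref{closure} and~\ref{evolution} give $\partial_\tau\Av{F_a}\sim\sum_jh^j\Av{F_{P_ja}}$, where $P_0$ is multiplication by a polynomial. We let the amplitude depend on $\tau$ so as to cancel the right-hand side. Given $\tau_0$, put
\[
\varphi_\tau=-\int_{\tau_0}^\tau P_0,\qquad a_\tau=e^{\varphi_\tau}\sum_{j\le n}h^jb_j .
\]
Here $b_0=a$, and for $j\ge1$ the function $b_j$ vanishes at $\tau_0$ and solves
\[
\partial_\tau b_j=-\sum_{l=1}^je^{-\varphi_\tau}P_l\big(e^{\varphi_\tau}b_{j-l}\big).
\]
Each $b_j$ is obtained from $a$ by a differential operator with polynomial coefficients. By \eqref{asym} and $|F_a|\le\|a\|_\infty$,
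\begin{equation}\label{conserved}
\Big|\frac{d}{d\tau}\Av{F_{a_\tau}}\Big|\le Ch^nL^m\sup_{\operatorname{supp}a}|e^{\varphi_\tau}| .
\end{equation}

Take first $\tau=t$, $\tau_0=1$ and $\mu=0$. Then $\varphi_t=(1-t)\Gamma$, and integrating \eqref{conserved} from $0$ to $1$ gives \eqref{low}.

For \eqref{mid}, note that $U_2$ and $U_3$ have no common zero. After a partition of unity we may assume that, for one $k\in\{3,4\}$, the polynomial $U_{k-1}$ has a fixed sign $\varsigma$ and modulus at least $u>0$ on the support of $a$. Take $\tau=\mu$, $\tau_0=0$ and $t=1$. By \eqref{dmu},
\[
\Re\varphi_\mu=\frac2\beta\Big(\mu\xi U_{k-1}+\frac{k\mu^2}2\Big).
\]
This is non-positive for $\mu$ between $0$ and $\mu_*=-\varsigma u\xi/k$, and at $\mu_*$ it is at most $-u^2\xi^2/(\beta k)$. Integrate \eqref{conserved} from $0$ to $\mu_*$, and at the end point use $|F_{a_{\mu_*}}|\le\|a_{\mu_*}\|_\infty$.
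\end{proof}

When $\nu$ or $\kappa$ is negative, as for the UME, the factor $e^\Gamma$ can grow with $\xi$, and \eqref{low} alone is not sufficient. The bound \eqref{mid} covers the remaining frequencies. It expresses the damping of high frequencies by the Gaussian fluctuation of a linear statistic, an idea that appears in the proof of fixed-energy universality \cite{BEYY}.

\begin{corollary}\label{band}
For every $D$ there is a $\delta>0$ such that $\hat\rho_a(\xi)=\O(N^{-D})$ for $3\le|\xi|\le N^\delta$.
\end{corollary}

\begin{proof}
Take $A=(D+1)/c_0$. If $A\log N\le\xi^2\le N^{2\delta}$, use \eqref{mid} with $n\ge2D+2$ and $\delta=1/m$.

If $9\le\xi^2\le A\log N$, use \eqref{low} with $n>2(D+C_0A)$, and insert Lemma~\ref{gauss} to a sufficiently high order. The phases $\xi y$ and $\xi y\pm S(y)$ have derivatives of modulus at least one. Each derivative of the amplitude is at most $N^{C_0A}$ times a power of $\log N$. Repeated integration by parts gives the claim.
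\end{proof}

\subsection{The oscillating term}

\begin{proof}[Proof of Theorem~\ref{main}, apart from \eqref{rs}]
Choose $a$ real and equal to one on a neighbourhood of the compact set in question. Let $\chi$ be smooth, even, supported in $[-4,4]$ and equal to one on $[-3,3]$. Define
\begin{equation}\label{rholow}
\rho_N^{\rm low}(x)=\frac N{2\pi}\int\chi(\xi)e^{-\ii N\xi x}\hat\rho_a(\xi)\,d\xi .
\end{equation}
For large $N$, the left-hand side of \eqref{smoothed} equals
\[
\frac N{2\pi}\int\hat g(\xi)e^{-\ii N\xi x}\hat\rho_a(\xi)\,d\xi,\qquad \hat g(\xi)=\int g(u)e^{-\ii\xi u}\,du .
\]
By Corollary~\ref{band} and the rapid decay of $\hat g$, inserting $\chi$ changes this by less than every power of $1/N$. The result is $\int g(u)\rho_N^{\rm low}(x+u/N)\,du$. It thus suffices to expand $\rho_N^{\rm low}$.

Insert \eqref{low} and Lemma~\ref{gauss} into \eqref{rholow}. Up to an error of arbitrarily high order, we obtain a finite sum of powers of $h$ times integrals
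\[
\frac N{2\pi}\iint e^{\ii N(\xi(y-x)+\sigma S(y))}\,\chi(\xi)\,e^{\Gamma(y,\xi)}(Q_ja)(y,\xi)\,u(y)\,dy\,d\xi .
\]
Here $\sigma\in\{0,1,-1\}$, and $u$ is one of $r_l^{\rm G}$, $s_l^{\rm G}/2$ or $\overline{s_l^{\rm G}}/2$ respectively. The phase has the single critical point
\[
y=x,\qquad \xi=2\sigma\sin\theta ,
\]
where its Hessian has determinant $-1$ and signature zero. By stationary phase \cite[Section 7.7]{Hor}, the integral is $e^{\ii N\sigma S(x)}$ times a complete expansion in $1/N$ with smooth coefficients. The first coefficient is the value of the amplitude at the critical point. Since $a=\chi=1$ near that point, the coefficients do not depend on the cut-offs.

As $\rho_N^{\rm low}$ is real, we obtain
\begin{equation}\label{lowexp}
\rho_N^{\rm low}=\rho_N^{[n]}+\O(h^n)
\end{equation}
with $\rho_N^{[n]}$ of the form \eqref{series}. For symmetric elements only even powers of $h$ occur.

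The oscillating terms come from $\sigma=\pm1$ and so begin at order $N^{-2/\beta}$. Since $\Gamma(x,-\xi)=\overline{\Gamma(x,\xi)}$, the first coefficient is $s^{\rm G}e^{\Gamma(x,2\sin\theta)}$. At $\xi=2\sin\theta$ and $\mu=0$ we have $\gamma_\ell=2\ii\sin\ell\theta$. Therefore
\[
\Gamma(x,2\sin\theta)=\nu\big(-2\sin^2\theta+\ii\sin2\theta\big)+\kappa\big(-\sin^22\theta+\tfrac\ii2\sin4\theta\big),
\]
which is the exponent in \eqref{amp}.
\end{proof}

\subsection{The smooth term of order $1/N$}

Formula \eqref{rs} is the known macroscopic correction \cite{KKP,EM}. It can be read off from Section~\ref{graph} as follows.

Set $\xi=\mu=0$, so that $F_a=\tr a(H)$. By Duhamel's formula, $|D_\alpha\Tr e^{\ii sH}|\le C|s|^{|\alpha|}$ for non-empty $\alpha$, and hence $D_\alpha F_a=\O(h^2)$. With $\mu=0$, every term discarded in Lemma~\ref{ward}, on the left-hand side of \eqref{flow} and in \eqref{gen} contains at least one matrix derivative. All these terms are therefore $\O(h^3)$.

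Equation \eqref{flow} now reads $\mathcal D_uF_a=h^2F_{ua'}$. A union of two or more cycles thus contributes $\O(h^3)$, and a single cycle gives
\[
\Av{D_{C_\ell}F_a}=(\beta/2)^{\ell-1}h^2\Av{\tr(U_{\ell-1}a')(H)}+\O(h^3).
\]
Inserting this into \eqref{gen} and integrating over $t$, we find
\[
\int a\,d\rho_N-\int a\,d\rho_N^{\rm G}=\frac1N\int a'(x)\Big(\frac\nu2U_1+\frac\kappa4U_3\Big)\frac{\sin\theta}\pi\,dx+o(1/N).
\]
Against a fixed smooth function supported in the bulk, $\rho_N$ and $\rho_N^{\rm low}$ agree to all orders and the oscillating terms are negligible. An integration by parts and Lemma~\ref{gauss} now give \eqref{rs}. This completes the proof of Theorem~\ref{main}.

\section{Integration-by-parts approach}\label{ibp}

From now on we assume (A) or (B). Theorem~\ref{pointwise} rests on two estimates, which are proved in the subsections below.

\begin{proposition}\label{high}
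For all $\delta,D>0$ we have $\hat\rho_a(\xi)=\O(N^{-D})$, uniformly for $|\xi|\ge N^\delta$.
\end{proposition}

\begin{proposition}\label{holder}
For large $N$, the measure $\rho_N$ has a density on $[-2,2]$ whose H\"older norm of exponent $1/16$ is at most $N^C$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{pointwise}]
By Proposition~\ref{holder}, for $T\ge1$,
\[
a(x)\rho_N(x)=\frac N{2\pi}\int\chi(\xi/T)e^{-\ii N\xi x}\hat\rho_a(\xi)\,d\xi+\O\big(N^CT^{-1/16}\big).
\]
Take for $T$ a large power of $N$. By Corollary~\ref{band} and Proposition~\ref{high}, the range $3\le|\xi|\le4T$ contributes less than every power of $1/N$. We may therefore replace the integral by $\rho_N^{\rm low}(x)$ and use \eqref{lowexp}.
\end{proof}

\subsection{High frequencies}

We follow the usual strategy of Malliavin calculus \cite{Nua}. We look for vector fields that move the eigenvalues in a small window at a prescribed velocity, and along which we can integrate by parts. Under (A), only the phases are moved.

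By a partition of unity, $\hat\rho_a(\xi)$ is a sum of $\O(N)$ terms of modulus $N^{-1}|\Av{\Tr e^{\ii\xi Y}g(Y)}|$. Here $Y=N(H-E)$ with $|E|\le2$, and $g$ ranges over a bounded subset of $C_c^\infty(\R)$. Fix $E$ and put $G=G(E+\ii/N)$ and $R=(Y-\ii)^{-1}=G/N$.

\medskip\noindent\emph{The vector fields.}
For $i\ne j$ we define a vector field $V_{ij}$ that acts only on the element $M_{ij}$ and its conjugate.
\begin{itemize}
\item Under (A), let $\phi_{ij}=-\phi_{ji}$ be the phase of $M_{ij}$, and put $V_{ij}=-\ii\bar M_{ij}\,\partial/\partial\phi_{ij}$.
\item Under (B), choose a real function $\vartheta\in C_c^\infty$ supported where $\zeta$ has a smooth positive density, with $\vartheta(\bar z)=\vartheta(z)$ and $\Av{\vartheta(\zeta)}=1$. Put $V_{ij}=h\,\vartheta(M_{ij})D_{ij}$.
\end{itemize}
In both cases integration by parts gives $\Av{V_{ij}f}=-\Av{W_{ji}f}$. Here $W_{ji}$ is a smooth function of $M_{ji}$, equal to $-M_{ji}$ under (A) and compactly supported under (B). Taking $f=1$ shows that it is centred. With $W_{ii}=0$, the matrix $W$ is Hermitian and $\|W\|\prec\sqrt N$.

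For a Hermitian matrix $B=B(M)$, real if $\beta=1$, put $X_B=h\sum_{i\ne j}B_{ij}V_{ij}$. Then
\begin{equation}\label{div}
\Av{X_Bf}=-\Av{f\dv X_B},\qquad \dv X_B=h\Tr(WB)+h\sum_{i\ne j}V_{ij}B_{ij}.
\end{equation}
A direct calculation gives
\begin{equation}\label{XY}
X_BY=B-\J B,\qquad \J B=\Theta\circ B+\Theta'\circ B^{\rm T},
\end{equation}
where $\circ$ is the entrywise product. Under (A), the off-diagonal elements of $\Theta$ and $\Theta'$ are $1-|M_{ij}|^2$ and $M_{ij}^2$. Under (B), they are $1-\vartheta(M_{ij})$ and $0$. The diagonal elements are $1$ and $0$ in both cases. The off-diagonal elements are independent and centred, so $\|\Theta\|+\|\Theta'\|\prec\sqrt N$.

We remove the unwanted term $\J B$ by iteration. Define
\[
A_0=1,\qquad B_n=\tfrac12\big(RA_nR^*+R^*A_nR\big),\qquad A_{n+1}=\J B_n,\qquad X_n=X_{B_n}.
\]
These matrices are Hermitian, and real if $\beta=1$. Schur's inequality states that $\|\Theta\circ B\|\le\|\Theta\|\max_i\|u_i\|\max_j\|v_j\|$ whenever $B_{ij}=u_i^*v_j$. The rows and columns of $R$ have squared norm $\Im R_{ii}\le\Lambda/N$. Hence
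\begin{equation}\label{contract}
\|A_{n+1}\|\le\big(\|\Theta\|+\|\Theta'\|\big)\frac\Lambda N\|A_n\|,\qquad\text{and so}\qquad \|A_n\|\prec h^n .
\end{equation}

Let $w(y)=1+y^2$. For any function $f$, cyclicity of the trace and \eqref{XY} give
\[
\Tr[f(Y)A_n]=\Tr[(fw)(Y)B_n]=\Tr[(fw)(Y)\,X_nY]+\Tr[(fw)(Y)A_{n+1}].
\]
Iterating,
\begin{equation}\label{telescope}
\Tr f(Y)=\sum_{n<l}\Tr[(fw^{n+1})(Y)\,X_nY]+\Tr[(fw^l)(Y)A_l].
\end{equation}

Take $f=e^{\ii\xi y}g$, and put $g_n=\sum_{j<l}(-\ii\xi)^{-j}(gw^{n+1})^{(j)}$. Then $fw^{n+1}$ differs from the derivative of $(\ii\xi)^{-1}e^{\ii\xi y}g_n$ by $\O(|\xi|^{-l})$. Since $|\xi|\ge N^\delta$, equations \eqref{contract} and \eqref{telescope} show that, for $l$ large,
\[
\Tr e^{\ii\xi Y}g(Y)-\frac1{\ii\xi}\sum_{n<l}X_n\Tr e^{\ii\xi Y}g_n(Y)\prec N^{-D-1}.
\]
For a smooth weight $\Omega\prec1$, equation \eqref{div} now gives
\begin{equation}\label{step}
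\Av{\Omega\Tr e^{\ii\xi Y}g(Y)}=\frac\ii\xi\sum_{n<l}\Av{(X_n\Omega+\Omega\dv X_n)\Tr e^{\ii\xi Y}g_n(Y)}+\O(N^{-D}).
\end{equation}

\medskip\noindent\emph{The weights.}
Let $\tilde G$ stand for $h^3G^*WG$ or $h^3GWG^*$. Its elements are at most $h\|W\|\Lambda\prec1$. Consider monomials in Kronecker symbols, in the elements of $G$, $G^*$ and $\tilde G$, and in smooth functions of single elements of $M$ whose derivatives are polynomially bounded. Average such a monomial over some of its indices, with a factor $1/N$ for each. We call a finite linear combination of these expressions, with bounded coefficients, an \emph{average}. Every average is $\prec1$, and a product of averages is an average.

By induction, $N(B_n)_{ij}$, $N(A_{n+1})_{ij}$ and $N(X_nY)_{ij}$ are averages that do not involve $\tilde G$. Moreover,
\[
X_nG_{bc}=-\frac1{N^2}\sum_{ij}G_{bi}\,N(X_nY)_{ij}\,G_{jc},\qquad X_nM_{bc}=h^3\,N(X_nY)_{bc}.
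\]
These are averages. In $X_n\tilde G_{bc}$, a derivative on either resolvent gives an expression like the first one, with $\tilde G$ in place of one factor. A derivative on $W$ gives $1/N$ times an average. So $X_n$ maps averages to averages.

The divergence of $X_n$ is also an average. Its first term in \eqref{div} is a combination of the sums $N^{-1}\sum_{bc}\tilde G_{cb}(A_n)_{bc}$, which are averages. Its second term is $h^3\sum_{i\ne j}V_{ij}\big(N(B_n)_{ij}\big)$. If $V_{ij}$ acts on a resolvent element, it gives $h$ times a sum of monomials. If it acts on an element of $\Theta$ or $\Theta'$, it fixes two averaged indices and gives a factor $N^{-2}$. In either case the sum over $i,j$ has a prefactor of at most $N^{-2}$.

We may therefore start from $\Omega=1$ and apply \eqref{step} any fixed number $p$ of times. This gives
\[
\big|\Av{\Tr e^{\ii\xi Y}g(Y)}\big|\le C_p\big(N^2|\xi|^{-p}+N^{-D}\big),
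\]
and Proposition~\ref{high} follows on taking $p$ large. \qed

\subsection{Continuity of the density}

Let $H'$ be $H$ without its last row and column, let $v$ be the last column without its diagonal element, and let $G'(x)=(H'-x)^{-1}$. For all but countably many $x$ this inverse exists almost surely, and we consider only such $x$. Put
\[
Z(x)=x-H_{NN}+v^*G'(x)v .
\]
The function $Z$ increases between its poles, and the spectral measure of the last basis vector is $\sum_{Z(\lambda)=0}\delta_\lambda/Z'(\lambda)$. Its mean is $\rho_N$.

If we add to $H_{NN}$ an independent variable with density $f$ and average over that variable, this spectral measure becomes $f(Z(x))\,dx$. Let $f$ tend to a delta function. We find that
\begin{equation}\label{schur}
\rho_N(x)=p_x(0),
\end{equation}
provided that $Z(x)$ has a continuous density $p_x$ that is bounded uniformly in $x$.

We shall show that $\|p_x\|_\infty\le N^C$ for $|x|\le3$. Applied to $H'$, which is a rescaled matrix of the same ensemble, this bound gives $\Av{\|G'(x)\|^{1/2}}\le N^C$ for $|x|\le2$. Since
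\[
|Z(x)-Z(x')|\le d:=|x-x'|\big(1+\|v\|^2\|G'(x)\|\,\|G'(x')\|\big),
\]
H\"older's inequality then gives
\begin{equation}\label{dbound}
\langle d^{1/8}\rangle\le N^C|x-x'|^{1/8}.
\end{equation}

Under (B), $H_{NN}$ has a bounded Lipschitz density with constants $\O(N)$. So $p_x$ is continuous and $\O(N)$, and $|p_x(0)-p_{x'}(0)|\le CN\langle d^{1/8}\rangle$. This settles case (B).

Under (A) we use the phases $\omega_j$ of the last column. We condition on all other variables. Then $v^*G'(x)v=\omega^*A\omega$, where $A_{ij}=|v_i|G'_{ij}(x)|v_j|$. Let $\sigma_1\ge\sigma_2\ge\dots$ denote singular values.

\medskip\noindent\emph{A non-degenerate block.}
Split the indices of $H'$ into halves $I$ and $I'$, and let $P$ be the projection on $I$. From $[P,H']=-(H'-x)[P,G'](H'-x)$ we obtain, for $|x|\le3$,
\[
\sigma_l(G'_{II'})\ge\frac{\sigma_l(H'_{II'})}{(3+\|H'\|)^2}.
\]
Fix an integer $u$, and let $v_*$ be the $(u+1)$-th smallest of the numbers $|v_j|$. Deleting the $u$ indices with the smallest moduli gives
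\[
\sigma_{24}(A_{II'})\ge v_*^2\,\sigma_{24+u}(G'_{II'}).
\]
By the Cauchy--Binet formula, a matrix with at most $n$ rows and columns has an $l\times l$ submatrix whose least singular value is at least $n^{-l}\sigma_l$. So $A_{II'}$ contains a $24\times24$ submatrix $B$ whose least singular value is at least
\[
\sigma:=N^{-24}\,v_*^2\,\frac{\sigma_{24+u}(H'_{II'})}{(3+\|H'\|)^2}.
\]
This number depends neither on $x$ nor on $\omega$.

We claim that $\Av{\sigma^{-3}}\le N^C$ if $u$ is large enough. First, $\mathbb P(v_*\le h\epsilon)\le(CN\epsilon^c)^{u+1}$ by (A). This controls any prescribed negative moment of $v_*$ once $u$ is large.

Next, (A) gives
\[
\sup_z\mathbb P(|\zeta-z|\le\epsilon)\le\mathbb P(|\zeta|\le\sqrt\epsilon)+C\sqrt\epsilon\le C\epsilon^{c'}.
\]
In a square block of $M_{II'}$ of fixed size, the distance of a row from the span of the others is therefore at most $\epsilon$ with probability $\O(\epsilon^{c'})$. The same bound follows for the least singular value of the block. For large $N$ there are arbitrarily many disjoint, and hence independent, blocks of size $24+u$. Thus every fixed negative moment of $\sigma_{24+u}(M_{II'})$ is bounded, and the claim follows from H\"older's inequality.

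\medskip\noindent\emph{The characteristic function.}
Let $\Phi_x(s)$ be the average of $e^{\ii sZ(x)}$ over $\omega$. We use the standard symmetrisation for quadratic forms \cite{Got}. Apply the Cauchy--Schwarz inequality in all phases except those that label the columns of $B$. This duplicates the column phases into independent copies $\omega',\omega''$. Averaging over the phases that label the rows of $B$ then gives
\[
|\Phi_x(s)|^2\le\Big\langle\prod_{i=1}^{24}\big|J_0(2|sy_i|)\big|\Big\rangle_{\omega',\omega''},\qquad y=B(\omega'-\omega''),
\]
where the Bessel function satisfies $|J_0(r)|\le\min(1,r^{-1/2})$.

Any $12$ rows of $B$ contain a $12\times12$ submatrix whose least singular value is at least a constant times $\sigma$. A uniform phase lies in a given disc of radius $\epsilon$ with probability $\O(\epsilon)$. So the probability that some $12$ of the $|y_i|$ are all at most $\epsilon\sigma$ is $\O(\epsilon^{12})$. Outside this event the product is at most $(|s|\epsilon\sigma)^{-6}$. Choosing $\epsilon=(|s|\sigma)^{-1/3}$ gives
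\[
|\Phi_x(s)|\le C(1+|s|\sigma)^{-2}.
\]

By Fourier inversion, $p_x$ is continuous and bounded by $C\Av{\sigma^{-1}}\le N^C$. This justifies \eqref{schur} and \eqref{dbound}. Finally,
\[
|\Phi_x(s)-\Phi_{x'}(s)|\le C(|s|d)^{1/16}(1+|s|\sigma)^{-15/8},
\]
and so, by the Cauchy--Schwarz inequality,
\[
|\rho_N(x)-\rho_N(x')|\le C\big\langle d^{1/16}\sigma^{-17/16}\big\rangle\le N^C|x-x'|^{1/16}.
\]
This proves Proposition~\ref{holder}. \qed

\section{Conclusions}

For the ensembles of Definition~\ref{wigner}, the mean spectral density in the bulk consists, to all orders, of a smooth part and a single oscillation. The leading frequency and the order of magnitude of the oscillation are universal, but its amplitude and phase are not. For the UME the result holds pointwise and answers the question about the $1/N$ term raised in \cite{JSW}.

Formula \eqref{Gamma} suggests a simple picture. Fluctuations of $\Tr H$ translate the spectrum, and fluctuations of $\Tr H^2$ dilate it, in each case by about one level spacing. Averaging over these motions damps the oscillation. In the UME both traces are constant, so this damping is absent. The dependence on $\kappa$ in \eqref{amp} resembles that of the generating function found by G\"otze and K\"osters \cite{GK} for products of two characteristic polynomials.

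We have not treated the edges of the spectrum or the higher correlation functions. For discrete elements we have only the smoothed statement \eqref{smoothed}. The coefficients beyond \eqref{rs} and \eqref{amp} are determined by finite computations with the rules of Section~\ref{graph}, but we have not evaluated them. They may be substantial at the size $N=10$ used for the numerical density in \cite{JSW}.

\end{document}
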